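# Sharp Weight Thresholds for the Split Rank of Mixed Integer Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Weismantel described the bounded mixed integer knapsack polyhedron with integral data in which every integer variable has weight 1 or weight greater than half the capacity $\alpha$. Their description needs one round of split cuts. We determine how far the fraction $1/2$ can be lowered. For every fraction in $[1/3,1/2)$ the worst-case number of rounds is $\log_2 n_2+O(1)$, where $n_2$ counts the integer variables of weight other than 1. Down to $1/4$, finitely many rounds always suffice. For every fraction below $1/4$ there is a knapsack with 13 integer variables and one continuous variable that has a facet of infinite split rank.

**Keywords:** knapsack problem, mixed integer programming, weight inequalities, split rank.

## 1 Introduction

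Gomory mixed integer cuts and mixed integer rounding cuts are split cuts: each follows from a disjunction $\sigma(x)\le0$ or $\sigma(x)\ge1$ on the integer variables [CKS90, NW90]. For a mixed 0/1 program with $n$ binary variables, $n$ rounds of such cuts give the convex hull [B79].

With general integer variables this fails. Cook, Kannan and Schrijver [CKS90] found a polytope for which no finite number of rounds suffices. Inequalities of infinite rank were later characterized, in increasing generality, by Dey and Louveaux [DL11], Basu, Cornuéjols and Margot [BCM12] and Del Pia [DP12]. Dey [D11] proved logarithmic lower bounds for intersection cuts. These results are stated in terms of the lattice points at which a given inequality is tight, and they leave open which configurations can occur in a particular model.

Martin and Weismantel [MW97] study a single knapsack row with capacity $\alpha$, integral data, and bounded integer and continuous variables. Call the row *$\tau$-heavy* if each integer variable has weight 1 or weight greater than $\tau\alpha$. Their main theorem describes the convex hull for $\tau=1/2$ by the original constraints, a cardinality constraint and the *weight inequalities*. All the added inequalities are split cuts. For pure 0/1 knapsacks, Weismantel [W97] also describes the case of weights in $\{1\}\cup(\alpha/3,\alpha/2]$, and Bhowmik and Jayaswal [BJ25] treat light items of any one common weight.

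We ask how small $\tau$ can be if split cuts are still to give the hull. Let $n_2$ be the number of integer variables of weight other than 1. The answer is as follows.

| range of $\tau$ | split rank of $\tau$-heavy knapsacks | reference |
|---|---|---|
| $\tau\ge1/2$ | at most 1 | [MW97] |
| $1/3\le\tau<1/2$ | $\log_2n_2+O(1)$ in the worst case | Theorems 1 and 3 |
| $1/4\le\tau<1/3$ | always finite, but unbounded as $n_2$ grows | Theorems 2 and 3 |
| $\tau<1/4$ | can be infinite | Theorem 4 |

Thus $1/2$ is the exact limit for a constant number of rounds, and $1/4$ is the exact limit for a finite number. The lower bounds apply to every procedure that generates only split cuts. This includes deriving weight inequalities repeatedly from combinations of the row and earlier cuts. We know of no earlier result that locates either threshold. Whether the rank in the third line is bounded by a function of $n_2$ alone is left open.

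Section 2 introduces the model and the tools for bounding the rank. Section 3 contains the upper bounds, and Section 4 the examples.

## 2 Weight Inequalities and Split Rank

Let $N,Q$ be disjoint sets of cardinality $n$ and $q$. For positive integers $a_i,b_i,u_i,\alpha$ we consider

$$P:=\{(x,y)\in\mathbb R^N\times\mathbb R^Q:\ a^Tx+b^Ty\le\alpha,\ 0\le(x,y)\le u\},\qquad X:=\{(x,y)\in P:\ x\in\mathbb Z^N\}.$$

The elements of $N$ are called *items*, and $e^i$ is the unit vector of item $i$. Put $N_1:=\{i\in N:a_i=1\}$, $N_2:=N\setminus N_1$ and $n_2:=|N_2|$. The set $X$ is $\tau$-heavy if $a_i>\tau\alpha$ for all $i\in N_2$.

**Definition 2.1.** *A* split *is an affine function $\sigma(x)=\sum_{i\in N}\sigma_ix_i+\sigma^*$ with integral coefficients. For a compact convex set $K\subseteq\mathbb R^N\times\mathbb R^Q$ let*

$$K_\sigma:=\operatorname{conv}\{(x,y)\in K:\ \sigma(x)\notin(0,1)\},\qquad K^{(0)}:=K,\qquad K^{(t+1)}:=\bigcap_\sigma\,(K^{(t)})_\sigma .$$

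*A* split cut *is an inequality valid for some $K_\sigma$. The* split rank *of an inequality is the least $t$ for which it is valid for $P^{(t)}$. The split rank of $X$ is the least $t$ with $P^{(t)}=\operatorname{conv}(X)$. If there is no such $t$, the rank is infinite.*

The sets $K^{(t)}$ are compact, convex and monotone in $K$. A convex combination of points of $P$ that lies in a face $F$ uses only points of $F$. Hence

$$P^{(1)}\cap F\subseteq F^{(1)}.\tag{2.1}$$

For $T\subseteq N$ and $S\subseteq Q$ with $r:=\alpha-\sum_{i\in T}a_iu_i-\sum_{i\in S}b_iu_i>0$, the weight inequality is

$$\sum_{i\in T}a_ix_i+\sum_{i\in S}b_iy_i+\sum_{i\in N\setminus T}(a_i-r)^+x_i\le\alpha-r,$$

where $v^+:=\max\{0,v\}$. Suppose that $\alpha/2<a_i\le\alpha$ for all $i\in N_2$. Theorem 1 of [MW97] states that $\operatorname{conv}(X)$ is then described by the constraints of $P$, the inequality $\sum_{i\in N_2}x_i\le1$, and the weight inequalities with $T\subseteq N_1$.

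**Proposition 2.1.** *If $X$ is $\frac12$-heavy, its split rank is at most 1.*

*Proof.* If $a_i>\alpha$, then $x_i=0$ on $P^{(1)}$, and by (2.1) we may delete item $i$. The description above then applies. The cardinality constraint is a split cut, because no point of $P$ has $\sum_{i\in N_2}x_i\ge2$. For a weight inequality take $\sigma:=\sum_{i\notin T,\,a_i>r}x_i$, as in [MW97]. The inequality follows from the bounds when $\sigma\le0$, and from the row when $\sigma\ge1$. □

For an inequality $c^Tx+d^Ty\le\gamma$ we write $V(x,y):=c^Tx+d^Ty-\gamma$ and

$$\varphi(s):=\gamma-\max\{d^Ty:\ b^Ty\le\alpha-s,\ 0\le y_i\le u_i\ (i\in Q)\},\qquad s\le\alpha .$$

The function $\varphi$ is convex. Let $R$ be the projection of $P$ onto the $x$-space. The largest violation of the inequality above a point $x\in R$ is

$$H(x):=\max\{V(x,y):(x,y)\in P\}=c^Tx-\varphi(a^Tx).$$

So the inequality is valid for $X$ if and only if $H\le0$ on $R\cap\mathbb Z^N$.

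**Definition 2.2.** *A point $z\in R\cap\mathbb Z^N$ is* tight *if $H(z)=0$. A set $Z$ of tight points is* flat *if $H\le0$ on $\operatorname{conv}(Z)$. A split $\sigma$* divides *a set $Z\subseteq\mathbb Z^N$ if $\sigma(Z)=\{0,1\}$.*

The next criterion is a form of one direction of Del Pia's characterization [DP12]. We include a short proof.

**Proposition 2.2.** *A rational inequality valid for $X$ has finite split rank if every set of tight points is flat or is divided by a split.*

*Proof.* We first recall why $P^\infty:=\bigcap_tP^{(t)}$ equals $\operatorname{conv}(X)$; see [OM01, DPW12]. Suppose that an extreme point of $P^\infty$ has $k<x_i<k+1$ for an integer $k$. For every $t$ it lies between two points of $P^{(t)}$ with $x_i\le k$ and $x_i\ge k+1$. By compactness it lies between two such points of $P^\infty$, a contradiction.

Let $Z$ be the set of all tight points. We use induction on $|Z|$.

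Suppose that $Z$ is flat. Then there is a split $\sigma$ with $\sigma\le0$ on $Z$ and $V\le0$ on $P\cap\{\sigma\le0\}$. If $Z=\emptyset$, take $\sigma\equiv1$. Otherwise write $\operatorname{conv}(Z)=\{x:Gx\le g\}$ with rational data. The maximum of $V$ over $P\cap\{Gx\le g\}$ is 0. By linear programming duality there is a rational $\mu\ge0$ with $V\le\mu^T(Gx-g)$ on $P$, and a positive multiple of the right-hand side serves as $\sigma$.

Every point of $\operatorname{conv}(X)$ with $V\ge0$ has $x\in\operatorname{conv}(Z)$. The decreasing compact sets $P^{(t)}\cap\{\sigma\ge1,\ V\ge0\}$ therefore have empty intersection, so one of them is empty. For that $t$, the inequality $V\le0$ holds on $P^{(t+1)}$.

Now suppose that $\sigma$ divides $Z$. For small rational $\varepsilon>0$ the inequalities

$$V\le\varepsilon\sigma\qquad\text{and}\qquad V\le\varepsilon(1-\sigma)$$

are valid for $X$. Their sets of tight points are $Z\cap\{\sigma=0\}$ and $Z\cap\{\sigma=1\}$. On the convex hull of the respective set the function $H$ is unchanged, so both inequalities inherit the hypothesis. By induction both hold on some $P^{(t)}$. Then $V\le0$ holds on $(P^{(t)})_\sigma$. □

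For the lower bounds we take $q=1$ and $d>0$. On $R_I:=\operatorname{conv}(R\cap\mathbb Z^N)$ define

$$H_t(x):=\max\{V(x,y):(x,y)\in P^{(t)}\}.$$

This is well defined, since $R_I\times\{0\}\subseteq\operatorname{conv}(X)$. The function $H_t$ is concave and agrees with $H$ at integral points, and $H_0=H$.

We say that $\bar x\in R_I$ *retains $\beta$ against $\sigma$ at stage $t$* if it is a convex combination $\sum_k\lambda_kx^k$ of points $x^k\in R_I$ with $\sigma(x^k)\notin(0,1)$ and $\sum_k\lambda_kH_t(x^k)\ge\beta$. Part (b) below is a quantitative version of the argument of [CKS90] that allows points which are only nearly tight.

**Proposition 2.3.** *Let $q=1$ and $d>0$.*

*(a) If $\bar x$ retains $\beta$ against every split at stage $t$, then $H_{t+1}(\bar x)\ge\beta$.*

*(b) Let $\bar x$ be a convex combination of the points of $Z\subseteq R\cap\mathbb Z^N$ with all multipliers at least $\eta>0$. Suppose that $H_t(\bar x)\ge0$ and that $H\ge-\varepsilon$ on $Z$, where $\varepsilon\ge0$. Then at stage $t$ the point $\bar x$ retains $\frac\eta2H_t(\bar x)-\varepsilon$ against every split that does not divide $Z$.*

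*Proof.* (a) For each $\sigma$, the fibre of $(P^{(t)})_\sigma$ above $\bar x$ contains an interval $[0,y_\sigma]$ with $V(\bar x,y_\sigma)\ge\beta$. Hence $(\bar x,\inf_\sigma y_\sigma)$ lies in $P^{(t+1)}$ and has violation at least $\beta$.

(b) If $\sigma(\bar x)\notin(0,1)$, use $\bar x$ itself. Otherwise $\sigma$ is not constant on $Z$. As it does not divide $Z$, some $z\in Z$ has $\sigma(z)\ge2$ or $\sigma(z)\le-1$. Then $x':=\frac12(\bar x+z)$ has $\sigma(x')\notin(0,1)$, and

$$\bar x=\eta x'+\Big[\big(1-\tfrac\eta2\big)\bar x-\tfrac\eta2z\Big].$$

Since $(1-\frac\eta2)\eta\ge\frac\eta2$, the bracket is a non-negative combination of $Z$ of total weight $1-\eta$. By concavity the value retained is at least

$$\tfrac\eta2\big(H_t(\bar x)-\varepsilon\big)-(1-\eta)\varepsilon\ \ge\ \tfrac\eta2H_t(\bar x)-\varepsilon .\qquad\square$$

## 3 Two Families of Finite Split Rank

Throughout this section we may assume that $N_1=\emptyset$. Indeed, fix the variables in $N_2$ at integral values. A vertex of the remaining polytope has at most one variable strictly between its bounds. If that variable belongs to $N_1$, it is determined by the row and is integral. So declaring the variables in $N_1$ continuous does not change $\operatorname{conv}(X)$, and it only reduces the set of available splits.

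**Theorem 1.** *If $X$ is $\frac13$-heavy, its split rank is at most $\lceil\log_2(n_2+2)\rceil+3$.*

*Proof.* Let $\hat P$ arise from $P$ by replacing the upper bounds on $x$ with $\sum_{i\in N}x_i\le2$. Let $\hat X$ be the set of its points with integral $x$. No point of $P$ has $\sum_ix_i\ge3$, so $P^{(1)}\subseteq\hat P$. We add a dummy item 0 with $a_0:=0$ and $x_0:=2-\sum_{i\in N}x_i$.

For $S\subseteq Q$ put

$$r:=\alpha-\sum_{i\in S}b_iu_i,\qquad w_S(y):=\sum_{i\in S}b_i(u_i-y_i).$$

Here $r$ may have either sign. Let $s_1<\dots<s_m$ be the distinct positive values of $|a_i-r/2|$ for $i\in N\cup\{0\}$, so that $m\le n+1$. With $s_0:=0$, define for $j=1,\dots,m$

$$\delta_j:=s_j-s_{j-1},\qquad A_j:=\sum_{a_i\ge r/2+s_j}x_i,\qquad B_j:=\sum_{a_i\le r/2-s_j}x_i,\qquad\Delta_j:=A_j-B_j,$$

where the sums include the dummy item. The functions $A_j$ and $B_j$ are splits. On $\hat P$ they are non-negative, non-increasing in $j$, and satisfy $A_j+B_j\le2$. Moreover,

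$$\sum_{j=1}^m\delta_j\Delta_j(x)=\sum_{i\in N\cup\{0\}}(a_i-r/2)\,x_i=a^Tx-r.\tag{3.1}$$

Write $[k]:=\{1,\dots,k\}$. For $J\subseteq[m]$ consider the inequality

$$\sum_{j\in J}\delta_j\Delta_j(x)\le w_S(y).\tag{3.2}$$

It holds on $\hat P$ for $J=\emptyset$ and, by (3.1), for $J=[m]$. We prove three claims.

1. If $[k]\subseteq J\subseteq[l]\subseteq[m]$ and $l-k<2^t$, then (3.2) holds on $\hat P^{(t+1)}$.
2. A point of $\hat P$ that satisfies (3.2) for all $S$ and $J$ lies in $\operatorname{conv}(\hat X)$.
3. If $t\ge1$ and $P^{(t)}\subseteq\operatorname{conv}(\hat X)$, then $P^{(t+1)}=\operatorname{conv}(X)$.

For $t=\lceil\log_2(n+2)\rceil$, Claims 1 and 2 give $P^{(t+2)}\subseteq\hat P^{(t+1)}\subseteq\operatorname{conv}(\hat X)$. Claim 3 then yields the theorem.

*Claim 1.* First let $l=k$, so that $J=[k]$. We may assume $k\ge1$. If $B_k\ge1$, then $\Delta_j\le0$ for $j\le k$, and (3.2) follows from the inequality for $\emptyset$. If $B_k\le0$, then $\Delta_j\ge0$ for $j>k$, and (3.2) follows from the inequality for $[m]$. Thus (3.2) holds on $\hat P^{(1)}$. This covers $t=0$.

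Now let $l>k$ and use induction on $t$. Choose $p$ with $k<p\le l$ such that $p-1-k$ and $l-p$ are both less than $2^{t-1}$. The inequalities for $J\cup[p]$ and $J\cap[p-1]$ hold on $\hat P^{(t)}$. If $A_p\ge1$, then $\Delta_j\ge0$ for $j\le p$, and the first of them implies (3.2). If $A_p\le0$, then $\Delta_j\le0$ for $j\ge p$, and the second implies (3.2).

*Claim 2.* We pair the items in opposite order of weight, which is the classical antithetic coupling (see [T80]). Partition $[0,2]$ into intervals of lengths $x_i$, $i\in N\cup\{0\}$, in order of non-decreasing weight. For $\theta\in(0,1)$ let $\xi(\theta)$ be the integral vector formed by the two items at positions $\theta$ and $2-\theta$. We ignore the finitely many $\theta$ that meet an endpoint. Then $\int_0^1\xi(\theta)\,d\theta=x$.

Fix $S$ and $j$. If $A_j(x)\ge B_j(x)$, every position counted by $B_j$ is paired with one counted by $A_j$, so $\Delta_j(\xi(\theta))\ge0$ for all $\theta$. In the opposite case $\Delta_j(\xi(\theta))\le0$ for all $\theta$. In both cases $\int_0^1\Delta_j(\xi)^+d\theta=\Delta_j(x)^+$. Using (3.1), and (3.2) with $J=\{j:\Delta_j(x)>0\}$, we get

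$$\int_0^1(a^T\xi-r)^+d\theta\le\sum_j\delta_j\Delta_j(x)^+\le w_S(y).$$

For $S=\emptyset$ this shows that $a^T\xi(\theta)\le\alpha$ for almost all $\theta$. For general $S$ it reads

$$\sum_{i\in S}b_iy_i\le\int_0^1\min\Big\{\sum_{i\in S}b_iu_i,\ \alpha-a^T\xi(\theta)\Big\}\,d\theta.\tag{3.3}$$

Let $c^Tx+d^Ty\le\gamma$ be valid for $\hat X$. Sort the indices with $d_i>0$ by non-increasing $d_i/b_i$. The form $\sum_id_i^+y_i$ is a non-negative combination of the forms $\sum_{i\in S}b_iy_i$, where $S$ runs over the initial segments of this order. Let $y(\theta)$ fill the capacity $\alpha-a^T\xi(\theta)$ greedily in this order, with all other coordinates zero. It attains the minimum in (3.3) for all initial segments at once. Hence

$$c^Tx+d^Ty\le\int_0^1\big(c^T\xi(\theta)+d^Ty(\theta)\big)\,d\theta\le\gamma .$$

*Claim 3.* Let $c^Tx+d^Ty\le\gamma$ be valid for $X$. It can fail on $\hat X$ only at points with $x=2e^k$, where

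$$u_k=1,\qquad2a_k\le\alpha,\qquad2c_k>\varphi(2a_k).$$

There is at most one such item. Two of them, $k$ and $l$, would give $e^k+e^l\in R$ and, by convexity, $c_k+c_l>\varphi(a_k+a_l)$. If there is none, the inequality holds on $P^{(t)}$.

Otherwise we use the split $x_k$. The inequality holds on the face $x_k=0$ of $\operatorname{conv}(\hat X)$, and hence on $P^{(t)}\cap\{x_k\le0\}$. The set $P\cap\{x_k\ge1\}$ is a face of $P$. It is the relaxation of a $\frac12$-heavy knapsack of capacity $\alpha-a_k$, because $2a_i+a_k>\alpha$ for all $i\in N$. By (2.1) and Proposition 2.1, the inequality holds on $P^{(1)}\cap\{x_k\ge1\}$. Therefore it holds on $P^{(t+1)}$. □

When three items fit into the knapsack, we do not describe the hull explicitly. We analyze the tight points of an arbitrary valid inequality instead.

**Theorem 2.** *If $X$ is $\frac14$-heavy, its split rank is finite.*

*Proof.* The polytope $\operatorname{conv}(X)$ is described by finitely many rational inequalities. Fix one, and let $Z$ be a non-empty set of tight points that no split divides. By Proposition 2.2 it suffices to show that $Z$ is flat.

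Add a dummy item 0 with $a_0=c_0=0$, $u_0=3$ and $x_0:=3-\sum_{i\in N}x_i$. Every integral point of $R$ is now a multiset $ijk$ of three items. It has *load* $a_i+a_j+a_k$ and *value* $c_i+c_j+c_k$. The value of a feasible triple is at most $\varphi$ of its load, with equality on $Z$.

Let $I$ be the set of items whose multiplicity is not constant on $Z$. If $I=\emptyset$, then $Z$ is a single point and is flat. For $i\in I$, no integral translate of $x_i$ divides $Z$. Hence some triple of $Z$ contains $i$ at least twice, and in particular $u_i\ge2$.

Let $h$ and $l$ be a heaviest and a lightest item of $I$. If $a_h=a_l$, the load is constant on $Z$, so $H$ is affine on $\operatorname{conv}(Z)$ and $Z$ is flat. We therefore assume $a_h>a_l$.

The sum $\sum_{i\in I}x_i$ is constant on $Z$ and equals 2 or 3. Suppose it equals 2. Then all triples of $Z$ contain the same item $k\notin I$, and $khh,kll\in Z$. Their midpoint $khl$ is feasible. So at the midpoint of their loads, $\varphi$ is at least the mean of its values at these loads. By convexity $\varphi$ is affine between them. This interval contains all loads of $Z$, and $Z$ is flat.

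From now on all triples of $Z$ consist of items of $I$. Since every triple has exactly three items, the following two changes leave $H$ unaltered on $\operatorname{conv}(Z)$ and on all feasible triples.

- We may apply an increasing affine map to the weights and reparametrize $\varphi$ accordingly.
- We may replace $c_i$ by $c_i+\lambda a_i+\mu$ and $\varphi(s)$ by $\varphi(s)+\lambda s+3\mu$.

We use the first to obtain $a_l=0$ and $a_h=1$. Choose triples $hhj$ and $llk$ in $Z$. Their loads are $2+a_j\ge2$ and $a_k\le1$. We use the second change to make $\varphi$ vanish at these two loads. Then

$$2c_h+c_j=0,\qquad2c_l+c_k=0,\qquad\varphi\le0\ \text{ on }[1,2].\tag{3.4}$$

Consider a triple from $I$ whose items are not all the same and whose load lies in $[1,2]$. It respects the upper bounds and is no heavier than $hhj$. So it is feasible, and its value is at most 0. From this we derive three claims.

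1. $c_h=c_l=0$.
2. The concave function $\psi(s):=-\varphi(1+s)$ on $[0,1]$ satisfies $\psi(0)=\psi(1)=0$, and $c_i\le-\psi(a_i)\le0$ for all $i\in I$.
3. $\psi\equiv0$.

*Claim 1.* The triples $hlj$ and $hlk$ have values at most 0, and by (3.4) these values add up to 0. Thus $c_h+c_l+c_j=0$, which gives $c_l=c_h$ and $c_j=-2c_h$. The triple $hhl$ gives $3c_h\le0$. Now take $jjh$ if $a_j\le\frac12$, and $jjl$ otherwise. Its items are not all the same, its load lies in $[1,2]$, and its value is $-3c_h$. Hence $c_h=0$.

*Claim 2.* For $i\in I$, the triple $hli$ gives $c_i\le\varphi(1+a_i)\le0$. The choices $i=l$ and $i=h$ show that $\varphi(1)=\varphi(2)=0$.

*Claim 3.* Suppose not. Then $\psi>0$ on $(0,1)$, and by convexity $\varphi>0$ outside $[1,2]$. Every triple of $Z$ has value at most 0, so its load lies in $[1,2]$. In particular $a_j=0$ and $a_k=1$. If a triple of $Z$ has weights $t_1,t_2,t_3$, then $s:=t_1+t_2+t_3-1$ lies in $[0,1]$, and tightness together with Claim 2 gives

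$$\psi(s)\ge\psi(t_1)+\psi(t_2)+\psi(t_3).\tag{3.5}$$

Let $f\in(0,1)$ maximize $\psi$, and suppose that $t_1\le t_2\le t_3\le f$. As $s\le t_1+t_2$, we can write $s=s_1+s_2$ with $0\le s_i\le t_i$. The function $\psi$ is subadditive, being concave with $\psi(0)=0$, and it is non-decreasing on $[0,f]$. Therefore

$$\psi(s)\le\psi(s_1)+\psi(s_2)\le\psi(t_1)+\psi(t_2).$$

But $\frac13\le t_3\le f$ implies $\psi(t_3)>0$, contradicting (3.5).

Nor can all three weights exceed $f$. This follows by the same argument applied to $1-t_i$, $1-f$ and $\psi(1-\cdot)$, since $\sum_i(1-t_i)-1=1-s$.

So each triple of $Z$ contains one or two items of weight greater than $f$. The triples $llk$ and $hhj$ show that both numbers occur. The split $\sum_{i\in I:\,a_i>f}x_i-1$ therefore divides $Z$, a contradiction.

By Claim 3 and convexity, $\varphi\ge0$ on its domain. By Claim 2, $c_i\le0$ on $I$. Hence $H\le0$ on $\operatorname{conv}(Z)$, and $Z$ is flat. □

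## 4 Knapsacks of Large and of Infinite Split Rank

We first show that logarithmic rank appears as soon as the weights may drop below $\alpha/2$. Dey's bound [D11] halves a set of lattice points lying on distinct facets of a lattice-free set. In our example $H$ has only two linear pieces, and we halve a range of orders of magnitude.

**Theorem 3.** *For every $\tau<\frac12$ and $n\ge3$ there is a $\tau$-heavy set $X$ with $n$ integer variables, all in $N_2$ and with upper bound 2, and one continuous variable, whose split rank is at least $\lfloor\log_2(n-1)\rfloor$.*

*Proof.* Let $m:=n-1$, $\omega:=6m^2$ and $B:=2\omega^m$. Consider

$$\sum_{j=0}^m\big(M+(-\omega)^j\big)x_j+y\le2M+B,\qquad0\le x_j\le2,\qquad0\le y\le B .$$

Choose the integer $M$ so large that all weights exceed $\max\{\tau,\frac13\}\,\alpha$. Then an integral vector $x\ge0$ lies in $R$ if and only if $\sum_jx_j\le2$. Define

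$$(p_j,p'_j):=\begin{cases}(\omega^{j+1},\,-\omega^j)&\text{if $j$ is even},\\(-\omega^j,\ \omega^{j+1})&\text{if $j$ is odd},\end{cases}$$

so that $p_j-p'_j=(\omega+1)(-\omega)^j$. With $C:=\omega^{m+1}$ we study the inequality

$$\sum_{j=0}^m(C+p_j)x_j+(\omega+1)y\le2C+(\omega+1)B.\tag{4.1}$$

It holds when at most one item is packed, because $p_j\le C$. For $x\ge0$ with $\sum_jx_j=2$, the largest feasible $y$ is $B-\big(\sum_j(-\omega)^jx_j\big)^+$. For such $x$ we get

$$H(x)=\min\{p^Tx,\ p'^Tx\}.$$

Let $x=e^i+e^j$ with $i\le j$. One of the vectors $p,p'$ has $j$-th entry $-\omega^j$, and its $i$-th entry is at most $\omega^j$. So $H(x)\le0$, and (4.1) is valid for $X$.

At $z^j:=e^{j-1}+e^j$, one of the two linear forms is 0 and the other is $\omega^{j+1}-\omega^{j-1}$. Their roles alternate with $j$. In particular

$$H(z^j)=0,\qquad H(2e^j)=-2\omega^j .$$

For $i,t\ge0$ with $i+2^{t+1}\le m$, let $\bar x(i,t)$ be the mean of $z^{i+1},\dots,z^{i+2^{t+1}}$. We show by induction on $t$ that

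$$H_t(\bar x(i,t))\ge2^{-t}\omega^{i+1}.\tag{4.2}$$

For $t=0$ the left-hand side is $\frac12(\omega^{i+2}-\omega^i)\ge\omega^{i+1}$.

Let $t\ge1$, $L:=2^t\le m/2$ and $j:=i+L$. The point $\bar x:=\bar x(i,t)$ is the midpoint of $x':=\bar x(i,t-1)$ and $x'':=\bar x(j,t-1)$. The point $x'$ is supported on the items $i,\dots,j$, and each of these coordinates is at least $1/L$. By Proposition 2.3(a) it suffices to show that $\bar x$ retains $2^{-t}\omega^{i+1}$ against every split $\sigma$ at stage $t-1$.

Suppose that $\sigma_i=\dots=\sigma_j$. Then $\sigma(x')$ is an integer. We keep $x'$ and decompose $x''$ into the tight points $z^{j+1},\dots,z^{j+L}$. The value retained is $\frac12H_{t-1}(x')\ge2^{-t}\omega^{i+1}$.

Otherwise $\sigma$ takes two values that differ by at least 2 on

$$Z:=\{2e^i,\dots,2e^j\}\cup\{z^{j+1},\dots,z^{j+L}\},$$

so it does not divide $Z$. The point $\bar x$ is a convex combination of $Z$ with multipliers at least $1/(4L)$, and $H\ge-2\omega^j$ on $Z$. By concavity and induction,

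$$H_{t-1}(\bar x)\ge\tfrac12H_{t-1}(x'')\ge\omega^{j+1}/L .$$

Proposition 2.3(b) now shows that $\bar x$ retains

$$\frac{\omega^{j+1}}{8L^2}-2\omega^j\ \ge\ \omega^j\ \ge\ \omega^{i+1},$$

where we used $\omega\ge24L^2$. This proves (4.2).

Taking $i=0$ and $t=\lfloor\log_2m\rfloor-1$, we find that (4.1) is not valid for $P^{(t)}$. □

It remains to show that the fraction in Theorem 2 is best possible. We use a knapsack in which no packing of the items leaves exactly one unit of capacity free. Let

$$G:=\{0,\ \pm14,\ \pm18,\ \pm42,\ \pm54,\ \pm63,\ \pm126\}.$$

A *quadruple* is a multiset of four elements of $G$, identified with its multiplicity vector in $\mathbb Z^G$. Let $Z_0$ be the set of quadruples with sum 0. Let $z^*:=\{14,42,-54,0\}$, which has sum 2.

**Proposition 4.1.**

*(a) No quadruple has sum 1.*

*(b) The affine hull of $Z_0$ is $\{x:\sum_gx_g=4,\ \sum_gg\,x_g=0\}$.*

*(c) No split divides $Z_0\cup\{z^*\}$.*

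*Proof.* (a) An odd sum needs a term $\pm63$. The only elements not divisible by 7 are $\pm18$ and $\pm54$, with residues $2,3,4,5$. A sum of 1 therefore needs two of them. The only elements not divisible by 9 are $\pm14$ and $\pm42$, with residues $3,4,5,6$, so it also needs two of these. That makes at least five terms.

(b) Let the real linear form $\sum_g\sigma_gx_g$ be constant on $Z_0$. Subtract $\sigma_0$ from all coefficients. Since $\{0,0,0,0\}\in Z_0$, the form now vanishes on $Z_0$. The quadruples $\{g,g,-g,-g\}$ give $\sigma_{-g}=-\sigma_g$. The quadruples

$$\{14,14,14,-42\},\quad\{42,42,42,-126\},\quad\{18,18,18,-54\},\quad\{54,54,18,-126\},\quad\{63,63,0,-126\}$$

then give

$$\sigma_{42}=3\sigma_{14},\qquad\sigma_{54}=3\sigma_{18},\qquad\sigma_{126}=9\sigma_{14}=7\sigma_{18}=2\sigma_{63}.\tag{4.3}$$

Hence $\sigma_g=\lambda g$ for all $g\in G$, with $\lambda=\sigma_{126}/126$. So every equation valid on $Z_0$ is a combination of the two stated ones.

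(c) Let $\sum_g\sigma_gx_g$ be an integral form whose values on $Z_0\cup\{z^*\}$ differ by at most 1. We show that it is constant there. As before we may assume $\sigma_0=0$, so that 0 is one of its values.

The value $2(\sigma_g+\sigma_{-g})$ at $\{g,g,-g,-g\}$ is even, hence 0. The set $Z_0$ is closed under changing the signs of all four elements, and this operation negates the value. Two opposite integers that differ by at most 1 are zero. So the form vanishes on $Z_0$.

By the proof of (b), $\sigma_g=\lambda g$. By (4.3), $\sigma_{126}$ is divisible by 9, 7 and 2, so $\lambda$ is an integer. The value $2\lambda$ at $z^*$ is then even, hence 0. □

**Theorem 4.** *For an integer $M\ge633$, let $X$ be defined by*

$$\sum_{g\in G}(M+g)\,x_g+y\le4M+2,\qquad x_g\in\{0,\dots,4\},\qquad0\le y\le1 .$$

*Then*

$$\sum_{g\in G}(378+g)\,x_g+2y\le1514\tag{4.4}$$

*defines a facet of $\operatorname{conv}(X)$ and has infinite split rank. All 13 integer variables have weight at least $\lfloor\alpha/4\rfloor-126$. In particular, for every $\tau<\frac14$ the set $X$ is $\tau$-heavy once $M$ is large enough.*

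*Proof.* Write $\ell(x):=\sum_gg\,x_g$.

We first check validity. Five items weigh at least $5M-630>4M+2$. With at most three items, the left-hand side of (4.4) is at most $3\cdot504+2=1514$. With four items, the row reads $\ell(x)+y\le2$ and (4.4) reads $\ell(x)+2y\le2$. By Proposition 4.1(a), either $\ell(x)\le0$, or $\ell(x)=2$ and $y=0$. In both cases (4.4) holds.

Equality holds on $Z_0\times\{1\}$, which has dimension 11 by Proposition 4.1(b). It also holds at the feasible points $(z^*,0)$ and $(3e^{126},1)$. The first of these violates $\ell(x)=0$, and the second is the only point listed that violates $\sum_gx_g=4$. So the face has dimension 13. Since $\operatorname{conv}(X)\subseteq\mathbb R^{14}$ is full dimensional, it is a facet.

Let $Z:=Z_0\cup\{z^*\}$, let $\eta:=1/|Z|$, and let $\bar x$ be the mean of $Z$. All points of $Z$ are tight. Since $\ell(\bar x)=2\eta\le1$, we have $(\bar x,1)\in P$ and $H_0(\bar x)=2\eta$. By Proposition 4.1(c), no split divides $Z$. Proposition 2.3 with $\varepsilon=0$ gives, by induction,

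$$H_t(\bar x)\ge2\eta\,(\eta/2)^t>0\qquad\text{for all }t\ge0 .$$

Hence (4.4) is not valid for any $P^{(t)}$. □

The condition of Theorem 2 is $a_i\ge\lfloor\alpha/4\rfloor+1$ for $i\in N_2$. Theorem 4 shows that it is sharp up to an additive constant, for arbitrarily large capacities.

Upper bounds of 2 are already enough for infinite rank. Replace each item in Theorem 4 by two copies with upper bound 2, and let $Z$ consist of all ways to distribute the former quadruples over the copies. For each $g$, the set $Z$ contains two quadruples that differ only in which copy of $g$ is used twice. A split dividing $Z$ would thus have equal coefficients on the two copies, contradicting Proposition 4.1(c). The proofs of validity and of infinite rank are unchanged, except that $0<\ell(\bar x)<2$ now gives $H_0(\bar x)=\min\{\ell(\bar x),2-\ell(\bar x)\}>0$. With upper bounds of 1 on all integer variables, the split rank is at most $n$ whatever the weights are [B79].
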